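# Active constraints in $L_\infty$ structure and motion

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which measurements determine the optimum of $L_\infty$ structure and motion, with known rotations and angular error. Suppose that the minimum is attained and lies strictly between $0$ and $\pi/2$. For almost all such data, the measurements that are active at every optimum form a parallel rigid graph, and this graph is the only minimal subset with the same optimal cost. The graphs that occur are characterized by a Laman-type count. When $n\ge3$ cameras all see $m\ge3$ points, it follows that the optimum is unique, up to translation and scale, on a set of data of positive measure exactly when $m\le 3n-3$ and $n\le 3m-3$.

We then take uniform bounded noise, a bounded ratio of viewing distances, and a dense visibility graph, or a random sample of one with growing average degree. With high probability, every subset of measurements with the same optimal cost involves a constant fraction of all cameras and points.

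## 1 The active constraint problem

Let $G=(V,E)$ be a simple graph whose $N$ vertices are cameras and points, with an edge $e=(i,j)$ when camera $i$ sees point $j$. A *configuration* $p$ gives each vertex a position in $\mathbb R^3$, and we write $\mathbf v_e(p)=p_j-p_i$. The rotations are known, so the measurement on $e$ is a unit vector $\mathbf x_e$. Its error $\theta_e(p)$ is the angle between $\mathbf x_e$ and $\mathbf v_e(p)$. For $F\subseteq E$, put
$$\gamma(F)=\inf_p\ \max_{e\in F}\theta_e(p),$$
where $p$ ranges over configurations with $\mathbf v_e(p)\neq0$ on $F$. We identify $F$ with a subgraph, having vertex set $V(F)$. Except in sections 3.1 and 5, $G$ need not be bipartite, so directions between cameras are also covered.

The computation of $\gamma=\gamma(E)$ is the reconstruction problem of Hartley and Schaffalitzky [5]. Their cheirality condition is $\theta_e<\pi/2$. We call the data *admissible* if $0<\gamma<\pi/2$ and the infimum is attained. The *active graph* $A$ then consists of the edges whose error equals $\gamma$ at every minimizer.

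It is remarked in [5] that parameters outside the active constraints can move without changing the cost. It is also reported there that on large problems the solver seemed to be hemmed in by many constraints. This leads to the question studied here: which graphs can be active, and how large is the active graph typically?

**Dimension bounds.** The problem is quasiconvex [5, 6]. A *basis*, meaning a minimal set $F$ with $\gamma(F)=\gamma$, therefore has at most one more element than there are parameters [1]. Sim and Hartley [14] showed that when the cost exceeds the inlier threshold, the measurements of greatest error include an outlier. A dual version is given in [9]. These results do not describe the shape of the active graph, nor do they show that it is large.

**Parallel rigidity.** Whiteley [15] characterized the graphs whose *exact* directions determine a generic configuration. This is the usual test of whether a location problem is well posed [11]. We show that the circuits of his matroid govern the $L_\infty$ optimum for *noisy* data (Theorems 3.1 and 3.2).

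**The scalar problem.** If the positions are numbers and the measurements are their differences, then $L_\infty$ fitting is a minimum mean cycle problem, and a basis is a single cycle. On the complete graph with independent exponential weights, the length of the optimal cycle is at most of order $(\log N)^3$ [8, 3]. One might thus expect a small part of the scene to determine the optimum. Theorem 4.1 shows that, under uniform bounded noise, directions in space behave in the opposite way.

## 2 Forces at the minimum

The optimality conditions (compare [10]) express an equilibrium of forces. A *flow* assigns a vector $\mathbf f_e\in\mathbb R^3$ to each edge so that
$$\sum_e \mathbf f_e\cdot\mathbf v_e(q)=0\quad\text{for every configuration }q. \tag{1}$$
Equivalently, the incoming and outgoing vectors have the same sum at each vertex. A nonzero flow is *indecomposable* if $(\mu_e\mathbf f_e)$ is a flow only when the scalars $\mu_e$ are constant on its support. The support is then connected.

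A *parallel redrawing* of $p$ on $H$ is a configuration $q$ of $V(H)$ in which $\mathbf v_e(q)$ is a scalar multiple of $\mathbf v_e(p)$ for all $e\in H$. We say that $H$ is *rigid* at $p$ if every such $q$ is a translate of a multiple of $p$.

Let $\Gamma_e(t)$ be the closed circular cone of half-angle $t$ about $\mathbf x_e$, including the origin. A hat denotes normalization to unit length. Suppose that $\max_{e\in F}\theta_e(p)=t\in(0,\pi/2)$. For each $e\in F$ with error $t$, write
$$\mathbf x_e=\cos t\ \hat{\mathbf v}_e(p)+\sin t\ \mathbf n_e ,$$
where $\mathbf n_e$ is a unit vector perpendicular to $\mathbf v_e(p)$. A *certificate* for $p$ on $F$ is a nonzero flow that is a nonnegative multiple of $\mathbf n_e$ on each of these edges, and zero elsewhere.

**Lemma 2.1.** *If there is no certificate, then $\gamma(F)<t$. If there is a certificate with support $S$, and $q$ satisfies $\mathbf v_e(q)\in\Gamma_e(t)$ for all $e\in S$, then $\mathbf v_e(q)$ is a nonnegative multiple of $\mathbf v_e(p)$ for all $e\in S$. In that case $\gamma(S)=\gamma(F)=t$.*

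**Proof.** If there is no certificate, Gordan's theorem of the alternative gives $q$ with $\mathbf n_e\cdot\mathbf v_e(q)>0$ on all edges of $F$ with error $t$. The gradient of $\theta_e$ with respect to $\mathbf v_e$ is $-\mathbf n_e/|\mathbf v_e|$, so a small step along $q$ lowers the maximum.

For the second part, $\mathbf n_e\cdot\mathbf w\ge0$ on $\Gamma_e(t)$, with equality only on the ray through $\mathbf v_e(p)$. All terms of (1) are therefore nonnegative, and so all vanish. ∎

For admissible data, the cones $\Gamma_e(\gamma)$ are convex. A sum of minimizers is thus a minimizer, and an edge with error below $\gamma$ in one summand has error below $\gamma$ in the sum. Hence some minimizer has error $\gamma$ on exactly the edges of $A$. Applying the lemma to it gives
$$\gamma(A)=\gamma. \tag{2}$$

We measure distance in $(S^2)^F$ by the largest angle between corresponding entries. Then $\gamma(F)$ is the distance from the data to a fixed set, and so it is continuous in the data. We need a standard property of distance functions.

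**Lemma 2.2.** *For nonempty $Z\subseteq(S^2)^F$ and $t>0$, the set of points at distance exactly $t$ from $Z$ has measure zero.*

**Proof.** Let $x$ be in the set and let $0<r<t$. Move $x$ a distance $r$ towards a nearest point of the closure of $Z$. The open ball of radius $r$ about the new point misses the set, and fills a fixed fraction of the ball of radius $2r$ about $x$. So the set has no Lebesgue density point. ∎

## 3 Which graphs are active

Call a nonempty graph $H$ a *circuit graph* if its edges can be given weights $y_e\in\{1,2\}$ such that, writing $y(F)=\sum_{e\in F}y_e$,
$$y(H)=3|V(H)|-3,\qquad y(F)\le 3|V(F)|-4\quad(\emptyset\ne F\subsetneq H). \tag{3}$$
The smallest bipartite example consists of two cameras seeing three points, with all weights equal to 2. It has only six edges for eleven parameters. The rigidity asserted below therefore depends on the curvature of the cones, and cannot be had by counting gradients.

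**Theorem 3.1.** *For almost all admissible data, the following hold.*

1. *The active graph $A$ is rigid at each minimizer, and all minimizers agree on $V(A)$ up to translation and scale.*
2. *A set $F\subseteq E$ satisfies $\gamma(F)=\gamma$ if and only if $F\supseteq A$.*
3. *$A$ is a circuit graph.*

Part 2 is akin to generic strict complementarity in conic programming [12], although here only the axes of the cones may be perturbed. Our use of Sard's theorem is similar to its use for contact graphs of discs in [2].

**Proof.** Take a minimizer $p$ with error $\gamma$ exactly on $A$, and a certificate $\mathbf f$ whose support $H$ is minimal. This flow is indecomposable. Otherwise, for some nonconstant $\mu$, the flow $((\max\mu-\mu_e)\mathbf f_e)$ would be a certificate with smaller support. Let $H$ have $k$ vertices and $h$ edges.

*Rigidity.* Consider triples $(q,\mathbf g,t)$ in which

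- $q$ is a configuration of $V(H)$ with one chosen vertex at the origin and all $\mathbf v_e(q)\ne0$,
- $\mathbf g$ is an indecomposable flow with support $H$, and
- $0<t<\pi/2$.

They form an open set in a space of dimension $3(k-1)+3(h-k+1)+1=3h+1$. The $h$ numbers $\mathbf g_e\cdot\mathbf v_e(q)$ sum to zero, and indecomposability says that as linear functions of $q$ they have rank $h-1$. The triples for which they all vanish therefore form a manifold $W_H$ of dimension $2h+2$.

Map $W_H$ to the $2h$-dimensional space $(S^2)^H$ by
$$(q,\mathbf g,t)\mapsto\big(\cos t\ \hat{\mathbf v}_e(q)+\sin t\ \hat{\mathbf g}_e\big)_{e\in H}.$$
There are finitely many possible $H$. By Sard's theorem, we may assume that the data $x_H$ on $H$ are a regular value. Their fibre is then a surface, which contains $(p|_{V(H)},\mathbf f,\gamma)$ after a translation.

We remain in this fibre if we scale $\mathbf f$, or replace $p$ by a nearby parallel redrawing. So the parallel redrawings have dimension one modulo translations, and $H$ is rigid at $p$. By Lemma 2.1, all minimizers agree on $V(H)$ up to translation and scale.

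Furthermore, the orbits under positive scaling of $q$ and of $\mathbf g$ are two-dimensional, and hence open in the fibre. There are thus only countably many of them.

*No other edge is active.* Suppose that $A\neq H$. Let $Z$ be the set of direction tuples on $E\setminus H$ arising from configurations that agree with $p$ on $V(H)$. The distance from $x_{E\setminus H}$ to $Z$ is at most $\gamma$, as $p$ shows. If it were smaller, some minimizer would have error $\gamma$ only on $H$. So it equals $\gamma$.

But $Z$ and $\gamma$ are determined by one of the countably many orbits over $x_H$. For fixed $x_H$, Lemma 2.2 therefore confines $x_{E\setminus H}$ to a null set. The exceptional data form a semialgebraic, hence measurable, set, so Fubini's theorem applies. Thus $A=H$ for almost all admissible data, which gives part 1.

If $F\supseteq A$, then $\gamma(F)=\gamma$ by (2). If $F$ omits an edge of $A$, a certificate for $p$ on $F$ at level $\gamma$ would be a rescaling of $\mathbf f$ that vanishes on that edge. This is impossible, so $\gamma(F)<\gamma$. This gives part 2.

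*The count.* Each $e\in H$ supplies two linear forms on $\mathbb R^{3k}$,
$$q\mapsto \mathbf n_e\cdot\mathbf v_e(q),\qquad q\mapsto(\mathbf n_e\times\mathbf v_e(p))\cdot\mathbf v_e(q).$$
By rigidity, these have total rank $3k-4$. The $h$ forms of the first kind have a single linear dependence, and it involves every edge. Add forms of the second kind, each raising the rank, until the rank is $3k-4$. Let $y_e$ be the number of forms taken from $e$. Then $y(H)=3k-3$, and no new dependence has been created.

For $\emptyset\ne F\subsetneq H$, the forms taken from $F$ are consequently independent. They involve only $V(F)$, and they vanish on $p$ and on translations. Hence $y(F)\le3|V(F)|-4$. ∎

There is no further restriction on the active graph, even for a fixed scene and very small noise.

**Theorem 3.2.** *For almost every scene $p^0$ and every circuit graph $H\subseteq G$, each neighbourhood of the exact data $(\hat{\mathbf v}_e(p^0))$ contains a nonempty open set of admissible data with active graph $H$.*

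**Proof.** We first find suitable forces. This step is a form of Whiteley's theorem [15], which we prove by the differentiation argument of Lovász and Yemini [7].

Take $y_e$ copies of each edge $e\in H$. For each copy $\alpha$, choose a vector $\mathbf n_\alpha\perp\mathbf v_\alpha(p)$, and put $\ell_\alpha(q)=\mathbf n_\alpha\cdot\mathbf v_\alpha(q)$. The pairs $(p,\mathbf n)$ with all $\mathbf v_e(p)\neq0$ form a connected analytic manifold. So for almost every $p=p^0$ we can choose $\mathbf n$ such that every subfamily of the $\ell_\alpha$ has its greatest possible rank.

The $3|V(H)|-3$ forms vanish on a four-dimensional space, so they are dependent. Let $D$ be a minimal dependent subfamily, with $\sum_D\lambda_\alpha\ell_\alpha=0$. The coefficients may be chosen to vary smoothly with $(p,\mathbf n)$ nearby. Fix $q$ annihilated by all forms of $D$ at the chosen pair. Differentiating the dependence along any curve of pairs, and evaluating at $q$, gives
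$$\sum_D\lambda_\alpha\,\dot{\mathbf n}_\alpha\cdot\mathbf v_\alpha(q)=0 .$$
Varying a single $\mathbf n_\alpha$ shows that $\mathbf v_\alpha(q)=\mu_\alpha\mathbf v_\alpha(p)$ for some scalar $\mu_\alpha$. Now vary $p$ arbitrarily. Since $\dot{\mathbf n}_\alpha\cdot\mathbf v_\alpha(p)=-\ell_\alpha(\dot p)$, we get $\sum_D\lambda_\alpha\mu_\alpha\ell_\alpha=0$. By minimality, $\mu$ is constant.

The edge set $F$ underlying $D$ is connected, so $q-\mu p$ is a translation on $V(F)$. Hence $D$ has rank $3|V(F)|-4$ and size $3|V(F)|-3$. By (3), $D$ is the whole family.

It follows that $H$ is rigid at $p^0$. Put $\mathbf f_e=\sum\lambda_\alpha\mathbf n_\alpha$, summed over the copies of $e$. This is a flow with $\mathbf f_e\perp\mathbf v_e(p^0)$. Minimality of $D$ shows that it has support $H$ and is indecomposable.

For small $t>0$, define data
$$\mathbf x_e=\cos t\ \hat{\mathbf v}_e(p^0)+\sin t\ \hat{\mathbf f}_e\quad(e\in H),\qquad \mathbf x_e=\hat{\mathbf v}_e(p^0)\quad(e\notin H).$$
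By Lemma 2.1, $\gamma(H)=t>\gamma(H-e)$ for all $e\in H$. The inequalities $\gamma(H)>\gamma(H-e)$ persist for nearby data $x'$.

Normalize configurations of $V(H)$ to have the same centroid and spread as $p^0$. For data $x'$, a subsequential limit $q$ of a minimizing sequence for $H$ has $\mathbf v_e(q)\in\Gamma_e(\gamma(H))$ on $H$. As $x'\to x$, every limit point of such configurations is $p^0$, by Lemma 2.1 and rigidity. So for $x'$ near $x$, the configuration $q$ is close to $p^0$ and is a minimizer for $H$.

Extend $q$ by $p^0$ on the other vertices. The edges outside $H$ then have errors close to zero. Thus $x'$ is admissible, $\gamma=\gamma(H)$ and $A\subseteq H$. By (2) and the strict inequalities above, $A=H$. ∎

### 3.1 Uniqueness of the minimum

Let $G$ now be a bipartite graph of $n$ cameras and $m$ points. The freedom noted in [5] is not always present.

**Corollary 3.3.** *For almost all admissible data, the minimizer is unique up to translation and scale if and only if $V(A)=V$, and*
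$$|A|\le12(\min(n,m)-1).$$
*If $n,m\geq3$ and every camera sees every point, then uniqueness holds on a set of admissible data of positive measure if and only if $m\le3n-3$ and $n\le 3m-3$.*

**Proof.** At a minimizer with error $\gamma$ only on $A$, any vertex outside $V(A)$ can be moved slightly. With Theorem 3.1, this gives the first claim.

A circuit graph is not a star. Applying (3) to the edges that avoid a given vertex shows that the edges at that vertex have total weight at least 4. If $A$ has $n'$ cameras and $m'$ points, then $4m'\le3(n'+m')-3$. So $m'\le3n'-3$, and likewise $n'\le3m'-3$. This gives the bound on $|A|$ and the necessity of the two inequalities.

For sufficiency, by symmetry and Theorem 3.2, we need only a spanning circuit graph when $3\le n\le m\le3n-3$. Arrange the cameras in a cycle. Assign each point to a camera $i$, and join it to $i-1,i,i+1$ with weights $(1,2,1)$, $(2,2,1)$ or $(2,2,2)$. Its *excess*, the total weight minus 3, is then 1, 2 or 3. Let the assigned excess total 2 at three of the cameras and 3 at the others. This can be done with any number of points from $n$ to $3n-3$, and the total weight is $3(n+m)-3$.

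Let $F$ be a nonempty proper subset of the edges, with camera set $U$. Let each point of $V(F)$ contribute its weight in $F$ minus 3. We must show that the contributions total at most $3|U|-4$.

- If $|U|=1$, every contribution is negative.
- If $|U|=n$, the total is below $3n-3$, since $F$ is proper and every excess is positive.
- If $|U|=n-1$, the points assigned to the missing camera lose at least 2 of their total excess. Those assigned to each of its neighbours lose at least 1.
- If $2\le|U|\le n-2$, let $k_i=|U\cap\{i-1,i,i+1\}|$, so that $\sum k_i=3|U|$. The points assigned to $i$ contribute at most $k_i$, and at most $k_i-1$ when $k_i\in\{1,2\}$. This happens at both ends of each edge of the camera cycle that leaves $U$, and so for at least four values of $i$. ∎

## 4 Size of the active graph

Theorem 3.2 allows both very small and very large active graphs. We now determine which kind random noise selects.

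**A noise model.** Fix $\beta>0$ and $R\ge1$. Let $E_0$ be the edge set of a simple graph on $N$ vertices, with $M\ge\beta N^2$ edges. Let $p^0$ be any scene with $1\le|\mathbf v_e(p^0)|\le R$ on $E_0$. Each edge is observed independently with probability $d/N$, where $d\le N$, and $E$ is the set of observed edges. The measurements are independent, and $\mathbf x_e$ is uniform on the spherical cap of radius $\varepsilon\in(0,\pi/4]$ about $\mathbf u_e=\hat{\mathbf v}_e(p^0)$.

The graph, the scene, $d$ and $\varepsilon$ may all depend on $N$. Complete visibility, with comparable numbers of cameras and points, is an example with $d=N$.

**Theorem 4.1.** *There is $c=c(\beta,R)>0$ such that in this model, if $d\to\infty$, then with probability tending to one,*
$$\gamma(F)<\gamma(E)\quad\text{for every }F\subseteq E\text{ with }|V(F)|\le cN.$$
*In particular, with probability tending to one, if the minimum is attained then the active graph is a rigid circuit graph with more than $cN$ vertices.*

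The minimum is always attained if $E$ is rigid at $p^0$ and $\varepsilon$ is small enough for the given scene. Indeed, a normalized limit of a minimizing sequence has each $\mathbf v_e$ zero or within angle $2\varepsilon$ of $\mathbf u_e$. By compactness and rigidity, such configurations tend to $p^0$ as $\varepsilon\to0$.

To prove the theorem, put
$$K=52/\beta,\qquad L=2KR,\qquad \delta=\varepsilon/d,\qquad t=\varepsilon-K\delta,$$
and assume $d>K$. We show that with high probability $\gamma(E)\ge t$, while $\gamma(F)<t$ for every small $F$. The last sentence of the theorem then follows from (2) and Theorem 3.1.

### 4.1 The cost of the whole graph

The lower bound uses the backwards analysis of [13] (see also [4]).

**Lemma 4.2.** *The probability that $\gamma(E)<t$ is at most $2\exp(-N)$.*

**Proof.** For an observed edge $e$, let $Q_e\subseteq\mathbb R^{3N}$ be the closed convex set given by $\mathbf v_e\in\Gamma_e(t)$ and $\mathbf x_e\cdot\mathbf v_e\ge1$. For an unobserved edge, let $Q_e=\mathbb R^{3N}$. For $F\subseteq E_0$, let $p(F)$ be the point of least norm in $\bigcap_{e\in F}Q_e$, if this set is nonempty. If $\gamma(E)<t$, then by scaling every $p(F)$ exists.

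Apply Helly's theorem to the sets $Q_e$, $e\in F$, and the open ball of radius $|p(F)|$ about the origin. It gives a subset of at most $3N$ edges with the same least-norm point. So at most $3N$ edges $e\in F$ have $p(F-e)\neq p(F)$.

Order $E_0$ at random as $e_1,\dots,e_M$, and let $F_j$ consist of the first $j$ edges. Let $X$ count the indices $j>M/2$ for which $p(F_j)$ exists and differs from $p(F_{j-1})$. Given the data and $e_{j+1},\dots,e_M$, index $j$ is counted with probability at most $6N/M$. Hence $\mathbb E\exp(X)\le\exp(11N)$.

Let $Y$ count the indices $j>M/2$ for which $p(F_{j-1})$ does not exist or lies outside $Q_{e_j}$. Any fixed cap of radius $t$ contains $\mathbf x_e$ with probability at most
$$\frac{1-\cos t}{1-\cos\varepsilon}\le \frac t\varepsilon=1-\frac Kd .$$
Given the order and the data on $F_{j-1}$, index $j$ is therefore counted with probability at least $K/N$. Hence $\mathbb E\exp(-Y)\le\exp(-KM/4N)\le\exp(-13N)$.

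If $\gamma(E)<t$, then $X=Y$. Each of the events $X\ge12N$ and $Y\le12N$ has probability at most $\exp(-N)$. ∎

### 4.2 The cost of a small subgraph

A small subgraph of high cost must carry a flow, concentrated on edges whose noise is nearly $\varepsilon$. Such edges are sparse, so the forces must pass through most vertices with little change of direction. We shall see that the noise provides too few cycles along which this is possible.

Write
$$\mathbf x_e=\cos r_e\ \mathbf u_e+\sin r_e\ \mathbf a_e,$$
where $\mathbf a_e$ is uniform on the unit circle perpendicular to $\mathbf u_e$, independently of $r_e$. Define the *slack* $s_e=(\varepsilon-r_e)/\delta$, with $s_e=\infty$ if $e$ is unobserved. On $[0,\infty)$, the slack has density at most
$$\frac dN\cdot\frac{\delta\sin\varepsilon}{1-\cos\varepsilon}\le\frac2N. \tag{4}$$
Let $\psi(\cdot,\cdot)\in[0,\pi/2]$ be the angle between the lines spanned by two vectors. It satisfies the triangle inequality, and $1-\cos\psi\ge\psi^2/3$. Sums weighted by a flow run over its support.

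**Lemma 4.3.** *If $F\subseteq E$ and $\gamma(F)\ge t$, there is a flow supported in $F$ with*
$$\sum|\mathbf f_e|=1,\qquad \sum|\mathbf f_e|\,s_e\le L,\qquad \sum|\mathbf f_e|\,\psi(\mathbf f_e,\mathbf a_e)^2\le \frac{18L}{d}. \tag{5}$$

**Proof.** The subspace of tuples $(\mathbf v_e(q))_{e\in F}$ misses the product of the interiors of the cones $\Gamma_e(t)$. Separating the two gives a nonzero flow in which each nonzero $\mathbf f_e$ is within angle $\pi/2-t$ of $\mathbf x_e$. Normalize it so that $\sum|\mathbf f_e|=1$.

Put $z_e=\hat{\mathbf f}_e\cdot\mathbf u_e+K\delta$. The triangle inequality on the sphere gives
$$\hat{\mathbf f}_e\cdot\mathbf u_e\ge\sin(t-r_e)=\sin(\delta(s_e-K))\ge\delta(s_e/2-K),$$
so $z_e\ge\delta s_e/2\geq 0$. Applying (1) to $p^0$, we obtain
$$\sum|\mathbf f_e|z_e\le\sum|\mathbf f_e||\mathbf v_e(p^0)|z_e=K\delta\sum|\mathbf f_e||\mathbf v_e(p^0)|\le KR\delta .$$
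This proves the bound on the slacks.

Next, $\sin t\le\hat{\mathbf f}_e\cdot\mathbf x_e\le z_e+(\hat{\mathbf f}_e\cdot\mathbf a_e)\sin r_e$. Hence
$$(1-\hat{\mathbf f}_e\cdot\mathbf a_e)\sin\varepsilon\le(\sin r_e-\sin t+z_e)+2\delta s_e\le K\delta+5z_e .$$
Averaging with weights $|\mathbf f_e|$ and using $\sin\varepsilon\ge\varepsilon/2$ gives $\sum|\mathbf f_e|(1-\hat{\mathbf f}_e\cdot\mathbf a_e)\le6L/d$. The last bound follows. ∎

**Straight cycles.** For a simple cycle $C$, let $s(C)$ be its total slack. Let $T(C)$ be the sum of $\psi(\mathbf a_e,\mathbf a_{e'})$ over its pairs of consecutive edges. Fix
$$\rho=\frac1{288L},\qquad\tau=\Big(\frac\rho{40}\Big)^2,\qquad B=\frac L\tau .$$
Call $C$ *straight* if $s(C)\le8L|C|$ and $T(C)\le\rho|C|$. Let $\omega\to\infty$ sufficiently slowly, and in particular with $\omega^4/d\to0$.

**Lemma 4.4.** *There is $c=c(\beta,R)>0$ such that the following hold with probability tending to one.*

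1. *Every set $U$ of at most $cN$ vertices spans at most $(1+\tau)|U|$ edges of slack at most $B$.*
2. *The straight cycles have total length at most $\omega$, and each has two edges with $\psi(\mathbf a_e,\mathbf a_{e'})>1/\omega$.*
3. *No two distinct cycles that both satisfy $|C|+s(C)\le\omega^3$ share an edge.*

**Proof.** Take $c\le1/(3B)$. By (4), the expected number of sets of size $k\le cN$ violating part 1 is at most
$$\Big(\frac{3N}k\Big)^k\Big(\frac{3kB}N\Big)^{(1+\tau)k}=\Big[3(3B)^{1+\tau}(k/N)^\tau\Big]^k .$$
Choose $c$ so that the bracket is at most $1/2$. The sum over $k$ then tends to zero, by dominated convergence.

For part 2, a given $k$-cycle has $s(C)\le8Lk$ with probability at most
$$(2/N)^k(8Lk)^k/k!\le(48L/N)^k .$$
The angle between a fixed line and a uniform line in a plane is stochastically at least a uniform variable on $[0,\pi/2]$, as one sees by projecting onto the plane. So $\mathbb E\exp(-\psi/\sigma)\le\sigma$ for every $\sigma>0$. Exposing the $\mathbf a_e$ in turn round the cycle gives $\Pr(T(C)\le\sigma k)\le3^k\sigma^{k-1}$.

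The expected number of $k$-cycles with $s(C)\le 8Lk$ and $T(C)\le\sigma k$ is therefore at most $(144L\sigma)^k/\sigma$. With $\sigma=\rho$, the expected total length of the straight cycles is bounded. With $\sigma=1/\omega$, the sum over $k\ge3$ tends to zero. This proves part 2.

A failure of part 3 gives $k\le2\omega^3$ vertices spanning at least $k+1$ edges of slack at most $\omega^3$. Its probability is at most $\sum_{k\le 2\omega^3}N^k(2k^2\omega^3/N)^{k+1}$. This is a function of $\omega$ divided by $N$, and it tends to zero if $\omega$ grows slowly. ∎

**Proof of Theorem 4.1.** Assume the conclusions of Lemma 4.4. Suppose that $|V(F)|\le cN$ and $\gamma(F)\ge t$, and take the flow of Lemma 4.3. By Lemma 4.2, it suffices to reach a contradiction for large $N$.

*The forces are nearly parallel at most vertices.* At each vertex $i$ of the support, let $\mathbf b_i$ be an incident force of greatest length. For any $\xi\ge0$, the edges with $|\mathbf f_e|>\xi$ have both ends in $\{i:|\mathbf b_i|>\xi\}$. Apply part 1 of Lemma 4.4 to this set and integrate over $\xi$. Together with (5), this gives
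$$1-\tau\le\sum_{s_e\le B}|\mathbf f_e|\le(1+\tau)\sum_i|\mathbf b_i| ,$$
so $\sum|\mathbf b_i|\ge1-2\tau$.

Equilibrium at $i$, resolved along $\mathbf b_i$, gives $\sum_{e\ni i}|\mathbf f_e|\cos\psi(\mathbf f_e,\mathbf b_i)\ge2|\mathbf b_i|$. Consequently
$$\sum_i\sum_{e\ni i}|\mathbf f_e|\,\psi(\mathbf f_e,\mathbf b_i)^2\le3\Big(2-2\sum_i|\mathbf b_i|\Big)\le12\tau .$$
For $e=(i,j)$ in the support, put $\phi_e=\psi(\mathbf a_e,\mathbf b_i)+\psi(\mathbf a_e,\mathbf b_j)$. By (5) and the Cauchy–Schwarz inequality, for large $d$,
$$\sum|\mathbf f_e|\phi_e\le\sqrt{24\tau}+2\sqrt{18L/d}\le5\sqrt\tau=\rho/8. \tag{6}$$
Every cycle in the support satisfies $T(C)\le\sum_{e\in C}\phi_e$.

*Straight cycles carry much of the flow.* Each coordinate of $\mathbf f$ is a scalar circulation, and so is a sum of circulations round simple cycles, without cancellation on any edge. Combining the three coordinates, we obtain a vector $\mathbf g_C$ for each cycle $C$ in the support. With $w_C=\|\mathbf g_C\|_1$, these satisfy
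$$\mathbf f_e=\sum_{C\ni e}\pm\mathbf g_C,\qquad |\mathbf f_e|\le\sum_{C\ni e}w_C=\|\mathbf f_e\|_1\le2|\mathbf f_e| .$$
From (5) and (6),
$$1\le\sum w_C|C|\le2,\qquad\sum w_C\,s(C)\le2L,\qquad\sum w_C\,T(C)\le\rho/4. \tag{7}$$
The cycles with $s(C)>8L|C|$ contribute at most $1/4$ to $\sum w_C|C|$, and so do those with $T(C)>\rho|C|$. Hence
$$\sum_{C\text{ straight}}w_C|C|\ge\tfrac12. \tag{8}$$

*Each straight cycle carries very little.* Let $C$ be a straight cycle in the support. Then $|C|+s(C)\le(1+8L)\omega\le\omega^3$. By (7) and part 3 of Lemma 4.4, the other cycles sharing an edge with $C$ have total weight at most $(2+2L)/\omega^3$. By (5), each $\mathbf f_e$ is within distance $\sqrt{18L/d}$ of the line of $\mathbf a_e$. So for every $e\in C$, the vector $\mathbf g_C$ lies within distance
$$\eta=\frac{2+2L}{\omega^3}+\sqrt{\frac{18L}d}$$
of that line.

Two of these lines make an angle greater than $1/\omega$. Hence $|\mathbf g_C|\sin(1/(2\omega))\le\eta$, and $w_C\le8\omega\eta$. The straight cycles have total length at most $\omega$, so the sum in (8) is at most $8\omega^2\eta$. This tends to zero, which is the required contradiction. ∎

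## 5 Pros and cons of discarding active measurements

The outlier removal scheme suggested in [5] and justified in [14] discards the measurements of greatest error. For almost all admissible data, Theorem 3.1 says that deleting a set lowers the cost exactly when the set meets $A$. If the inliers alone have lower cost, then $A$ contains an outlier, and it is enough to discard $A$. By Corollary 3.3, this removes at most $12(n-1)$ measurements, however many points there are.

On the other hand, deleting any single edge of $A$ lowers the cost, so a decrease does not by itself identify the outlier. Moreover, if the scheme is applied to the outlier-free data of section 4, for instance because the threshold was set too low, one round discards on the order of $N$ good measurements with high probability. In that model, a method that seeks the exact optimum through subproblems must also reach a subproblem containing a constant fraction of the scene.

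## 6 Conclusions

For almost all admissible data, the $L_\infty$ optimum is determined by a single rigid subgraph, and the subgraphs that occur are exactly those satisfying the count (3). In the uniform noise model of section 4, this subgraph has linear size with high probability.

Some cases remain open. The classification does not cover data for which the infimum is not attained. The constant in Theorem 4.1 is very small, and the true fraction of active vertices is not determined. The proof also does not extend as it stands to Gaussian noise, or to scenes with far more points than cameras. In the latter case, Corollary 3.3 suggests asking whether a constant fraction of the cameras is active.
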